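# How Well Can a Hub Hide the Rumor Culprit? The Worst Case over Trees of Minimum Degree at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor starts at one of finitely many suspects, and the infected nodes are observed once. How small can the probability of naming the culprit be? For the susceptible-infected (SI) model with exponential delays and equally likely suspects, Dong, Zhang and Tan showed that on a regular tree of degree $\delta\ge3$ the maximum *a posteriori* (MAP) estimator is correct with probability at least $1/2$, and with probability tending to one as $\delta$ grows. We determine, to leading order, what remains of these guarantees on a known but irregular tree. Over all trees with degrees between $\delta\ge 3$ and $\Delta$, all finite suspect sets, all priors and all snapshot sizes, the infimum of the correct detection probability is

$$
(1+o(1))\,\frac{\Gamma\big(\frac{\delta}{\delta-2}\big)}{\Gamma\big(\frac{\delta-1}{\delta-2}\big)}\,(\ln\Delta)^{-1/(\delta-2)}
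$$

as $\Delta\to\infty$, uniformly in $\delta$. For $\delta=3$ this is $(2+o(1))/\ln\Delta$. The same formula, with $k$ in place of $\Delta$, holds for $k$ suspects on locally finite trees with no upper bound on the degrees. Thus the bound $1/2$ does not extend to irregular trees, while reliable detection extends to the whole class exactly when $\ln\ln\Delta=o(\delta)$. The worst case is attained asymptotically by a tree with a single high-degree node and connected, equally likely suspects. The matching guarantee comes from an estimator that compares confidence bounds on infection times.

## I. Introduction

When a rumor is traced to its origin, a list of suspects is often available. Dong, Zhang and Tan [1] found that on a regular tree such a list has a strong effect. If the degree is $\delta\ge3$ and the suspects are equally likely, then the MAP estimator is right at least half of the time, however many suspects there are and wherever they are placed. Its error probability also vanishes as $\delta\to\infty$.

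Since larger degrees help on regular trees, one might expect these guarantees to hold whenever all degrees are *at least* $\delta$. We show that raising the degree of one node can destroy them. We then show that no arrangement of degrees, suspects and prior probabilities does asymptotically more damage than this one node.

### A. Related Works

Shah and Zaman [2] introduced the problem and proved that rumor centrality gives the maximum likelihood estimator on regular trees. In [3] they computed its limiting detection probability there. They also proved that it has positive detection probability when the source is the root of a supercritical Galton–Watson tree, under mild conditions, and that it is consistent on suitably balanced trees of polynomial growth. Suspect sets were introduced in [1], whose performance analysis concerns regular trees. Later work on regular and attachment trees has studied confidence sets [4]–[6] and the distance between the source and its estimate [7].

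Khim and Loh [4] observed that centrality estimators can fail on two regular trees of different degrees joined by an edge. They gave a remedy for that tree and named more general trees as the main direction for further work. Their example concerns particular estimators, whereas ours applies to every estimator. We know of no earlier lower bound on the MAP detection probability, valid on all trees of minimum degree three, beyond those obtained by guessing.

Several of our tools are standard. The description of subtree sizes by branching processes and Pólya urns is used in [1], [3], [4]. That the infection of a high-degree node can be timed through its neighbors is exploited, under a different observation model, by Mossel and Sridhar [8].

### B. Our Contributions

Throughout, the tree is known and the delays are independent unit exponentials.

1) We prove a lower bound on the detection probability for every locally finite tree of minimum degree at least $\delta\ge3$, every finite suspect set, every prior and every snapshot size. It depends only on $\delta$ and on the maximum degree $D$ of the subtree spanned by the suspects. For fixed $\delta$ it is of order $(\ln D)^{-1/(\delta-2)}$.

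2) We exhibit a tree with one hub on which this bound is attained, including its leading constant, as $D\to\infty$. For $\delta=3$, a hub of degree $100$ already pushes the limiting detection probability below $0.46$.

3) We deduce the threshold for reliable detection. As $\Delta\to\infty$, the worst-case detection probability on trees with degrees in $[\delta,\Delta]$ tends to one if and only if $\ln\ln\Delta=o(\delta)$.

### C. Organization

Section II gives the model and the estimators. Section III states and proves the main results. Section IV works out a numerical example, and Section V concludes. The lemmas are proved in the Appendix.

## II. Rumor Spreading Model and Rumor Source Estimator

### A. Rumor Spreading Model

Let $G$ be an infinite, locally finite tree in which every degree is at least $\delta\ge3$. We write

$$
q=\delta-1,\qquad \alpha=\delta-2,\qquad a=\frac1\alpha,\qquad c_\delta=\frac{\Gamma(1+2a)}{\Gamma(1+a)} .
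$$

Let $\mathrm{Gamma}(r)$ denote the Gamma law with shape $r$ and unit scale. If $W\sim\mathrm{Gamma}(1+a)$, then $\mathbf E W^a=c_\delta$. We have $1/2\le c_\delta\le2$, $c_3=2$, and $c_\delta\to1$ as $\delta\to\infty$.

The source is drawn from a prior $\mathbf{P_s}$ on a finite suspect set $S$ with $|S|=k$. Each edge carries an independent exponential delay of rate one. The infection time $t_w$ of a node $w$ is the sum of the delays on the path from the source to $w$.

The snapshot $G_n$ is the set of the first $n$ infected nodes. The observer knows $G$, $S$, $\mathbf{P_s}$ and $G_n$, but no times.

The *hull* $H$ is the smallest subtree of $G$ containing $S$. Its leaves are suspects, so its maximum degree is at most $k$.

### B. Rumor Source Estimator: Maximum a Posteriori (MAP)

The MAP estimator maximizes $\mathbf{P_s}(s)\mathbf P(G_n\mid s)$ over $s\in S$. Its correct detection probability

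$$
\mathbf{P_c}(n)=\sum_g\max_{s\in S}\mathbf{P_s}(s)\,\mathbf P(G_n=g\mid s)
$$

is at least that of any other estimator, randomized or not.

**Proposition 1.** *$\mathbf{P_c}(n)$ is nonincreasing in $n$.*

*Proof.* Given $G_n$ and the source, the next infected node is uniform among the uninfected neighbors of $G_n$. An observer of $G_n$ can therefore simulate $G_{n+1}$ without knowing the source. ∎

### C. The Descent Estimator

To bound $\mathbf{P_c}(n)$ from below, we analyze a different estimator. It has a parameter $\kappa\ge2$ and does not use the prior.

Root $G$ at an arbitrary suspect $o$. The words *ancestor* and *descendant* are used in the strict sense. A node $w$ has $N_w\ge q$ children, and we designate $q$ of them once and for all. The *core* $B_w$ is the $q$-ary tree formed by $w$ and all nodes reached from $w$ through designated children. All cores grow at the same exponential rate, so their infected populations can be compared even when $G$ is irregular.

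The input to the estimator is a number $Y_c\ge0$ for each child $c$ in $G$ of a node of $H$. For a snapshot we use $Y_c=|B_c\cap G_n|$. For $w\in H$ put

$$
A_w=\sum_{c}Y_c,\qquad Z_w=A_w-\max_c Y_c,\qquad r_w=aN_w,\qquad r'_w=a(N_w-1),
$$

where $c$ ranges over all children of $w$. Note that $r_w>r'_w\ge1$. With $f(x)=\sqrt{2x}+x$, define for $\lambda>0$

$$
\theta_w^-(\lambda)=\frac{A_w}{r_w\,(1+f(\lambda/r_w))},\qquad
\theta_w^+(\lambda)=\frac{Z_w}{r'_w}\exp f\!\left(\frac{\lambda+\ln N_w}{r'_w}\right). \tag{1}
$$

After a common rescaling, these will be lower and upper confidence bounds for $e^{-\alpha t_w}$ with error probability $e^{-\lambda}$. The first is nonincreasing in $\lambda$ and the second is nondecreasing.

For $z\in H$, let $H_z$ consist of $z$ and its descendants in $H$. Let $d_u$ be the number of children of $u$ in $H$. For $w\in H_z$ set

$$
\lambda(z,w)=\kappa+\sum_{u}\ln(2d_u),
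$$

where $u$ runs over the path from $z$ to $w$, excluding $w$. The nodes at depth $\ell$ below $z$ contribute at most $2^{-\ell}e^{-\kappa}$ to the following sum, so

$$
\sum_{w\in H_z}e^{-\lambda(z,w)}\le2e^{-\kappa}. \tag{2}
$$

An *inversion at $z$* is a pair $u,w\in H_z$ such that $u$ is an ancestor of $w$ and

$$
\theta^-_w(\lambda(z,w))>\theta_u^+(\lambda(z,u)).
$$

It is evidence that $w$ was infected before $u$, so that the source lies below $z$.

**Descent.** Start at $z=o$. If there is no inversion at $z$, output $z$. Otherwise find $w\in H_z\setminus\{z\}$ maximizing $\theta_w^-(\lambda(z,w))$, move to the child of $z$ in the direction of $w$, and repeat.

The output is unchanged when all inputs are multiplied by the same positive number.

## III. Detection Probability in Irregular Trees: Analytical Results

### A. Main Results

(1) *A guarantee for every tree*

**Theorem 2.** *Let $G$ be a locally finite tree with all degrees at least $\delta\ge3$. Let $S$ be a finite suspect set whose hull has maximum degree at most $D$, where $D\ge2$. For every prior on $S$ and every $n$:*

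*i) With an absolute constant $C$,*

$$
\mathbf{P_c}(n)\ge\big(C\delta^8\ln(2D)\big)^{-1/(\delta-2)} .
$$

*ii) With a function $\eta$ of $D$ alone that tends to $0$ as $D\to\infty$,*

$$
\mathbf{P_c}(n)\ge(1-\eta(D))\,c_\delta\,(\ln D)^{-1/(\delta-2)} .
$$

*Remark 1:* We may take $D$ to be the maximum degree of $G$, and the bound is then independent of the number of suspects. We may also take $D=k$ when $k\ge2$, and the bound is then independent of the maximum degree. For $\delta=3$ it replaces the guessing probability $1/k$ by $(2-o(1))/\ln k$.

(2) *A matching example*

For $m\ge\delta$, the *hub tree* $G(\delta,m)$ has one node $s_0$ of degree $m$, with neighbors $s_1,\dots,s_m$. All its other nodes have degree $\delta$. Define

$$
p(\delta,m)=\mathbf E\min\{1,(W/M)^a\},
$$

where $W\sim\mathrm{Gamma}(1+a)$, and $M$ is the maximum of $m-1$ independent $\mathrm{Gamma}(a)$ variables, independent of $W$.

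**Theorem 3.** *On $G(\delta,m)$, with the uniform prior:*

*i) If $S=\{s_1,\dots,s_m\}$, then $\lim_n\mathbf{P_c}(n)=p(\delta,m)$.*

*ii) If $S$ is the connected set $\{s_0,s_1,\dots,s_m\}$, then $\lim_n\mathbf{P_c}(n)\le p(\delta,m)+\frac1{m+1}$.*

*iii) In both cases, as $m\to\infty$ and uniformly in $3\le\delta\le m$,*

$$
\lim_{n\to\infty}\mathbf{P_c}(n)=(1+o(1))\,c_\delta\,(\ln m)^{-1/(\delta-2)} .
$$

*Remark 2:* The mechanism is as follows. For fixed $\delta$, the luckiest innocent branch grows about $\ln m$ times larger than a typical one. The source stands out only if its head start $\xi$, the delay to the hub, makes $e^{\alpha\xi}$ of order at least $\ln m$. This has probability of order $(\ln m)^{-a}$.

(3) *The worst case*

Let $\Phi(\delta,\Delta)$ be the infimum of $\mathbf{P_c}(n)$ over trees with degrees in $[\delta,\Delta]$, finite suspect sets, priors and $n$. Let $\Psi(\delta,k)$ be the infimum over locally finite trees with degrees at least $\delta$, sets of $k$ suspects, priors and $n$.

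**Corollary 4.** *As $\Delta\to\infty$ uniformly in $3\le\delta\le\Delta$, and as $k\to\infty$ uniformly in $\delta\ge3$,*

$$
\Phi(\delta,\Delta)=(1+o(1))\,c_\delta(\ln\Delta)^{-1/(\delta-2)},\qquad
\Psi(\delta,k)=(1+o(1))\,c_\delta(\ln k)^{-1/(\delta-2)} .
$$

*Along any sequence of pairs $(\delta,\Delta)$ with $\Delta\to\infty$, we have $\Phi\to1$ if and only if $(\ln\ln\Delta)/\delta\to0$, and $\Phi\to0$ if and only if $(\ln\ln\Delta)/\delta\to\infty$.*

*Remark 3:* The reliable detection found in [1] for large $\delta$ therefore survives on all trees with $\Delta=\exp(\exp(o(\delta)))$, and this range cannot be enlarged.

### B. Reduction to Limiting Weights

For a given $n$, the value $\mathbf{P_c}(n)$ depends only on the part of $G$ within distance $n$ of $H$. Beyond that distance we may prune $G$ so that all remaining nodes have degree $\delta$. In proving Theorem 2 we may thus assume that $G$ has bounded degrees. Then only finitely many nodes are infected by any finite time. By Proposition 1, it suffices to bound $\lim_n\mathbf{P_c}(n)$ on such a tree.

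Fix the source $v\in S$. We use the following notation.

| Symbol | Definition |
|---|---|
| $z_0=v,z_1,\dots,z_h=o$ | path from the source to the root |
| $\xi_j$ | delay on the edge $z_{j-1}z_j$ |
| $\theta_w$ | $e^{-\alpha t_w}$ |
| $\theta_j$ | $e^{-\alpha(\xi_1+\dots+\xi_j)}$, equal to $\theta_{z_j}$ for $j\le h$ |
| $L$ | $\ln(2D)$, which exceeds $1$ |

For $j>h$ we let $\xi_j$ be additional independent unit exponentials. Observe that

$$
\lambda(z_j,z_i)\le\kappa+jL\quad(0\le i\le j\le h),\qquad \mathbf E\,e^{-\alpha\xi_j}=1/q\le1/2. \tag{3}
$$

**Lemma 5.** *Almost surely, for every node $c$, the limit*

$$
Y_c=\lim_{t\to\infty}e^{-\alpha t}\,|\{x\in B_c:t_x\le t\}|
$$

*exists and is finite. If $c\notin\{z_0,\dots,z_h\}$ has parent $w$, then $Y_c=\theta_wV_c$, where $V_c\sim\mathrm{Gamma}(a)$ depends only on the delays on the edge $wc$ and in $B_c$.*

From now on we feed these limits to the descent estimator. We say that the descent *succeeds* if it follows $z_h,\dots,z_0$ and stops at $v$ because of strict inequalities. Precisely:

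- At each $z_j$ with $j\ge1$ there is an inversion, and some node of $H_{z_{j-1}}$ has a strictly larger value of $\theta^-_{\cdot}(\lambda(z_j,\cdot))$ than all nodes in the other branches of $H_{z_j}$.
- At $v$, every ancestor–descendant pair in $H_v$ satisfies the strict reverse of the inversion inequality.

This is an open, scale-invariant condition on finitely many inputs. When it holds for the limits, it holds for the counts $|B_c\cap G_n|$ for all large $n$. Fatou's lemma gives

$$
\lim_{n\to\infty}\mathbf{P_c}(n)\ge\min_{v\in S}\mathbf P(\text{the descent succeeds}\mid v). \tag{4}
$$

Let $W$ be the sum of $V_c$ over the designated children of $v$. For $1\le j\le h$, let $U_j$ be the sum of $V_c$ over the children $c\ne z_{j-1}$ of $z_j$. The variables $V_c$ of siblings are independent, so

$$
W\sim\mathrm{Gamma}(1+a),\qquad W\le A_v\sim\mathrm{Gamma}(r_v),\qquad U_j\sim\mathrm{Gamma}(r'_{z_j}).
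$$

None of these depends on $(\xi_j)$. Whatever the value of $Y_{z_{j-1}}$,

$$
Z_{z_j}\le\theta_jU_j\le A_{z_j}. \tag{5}
$$

The next lemma is a standard Chernoff bound (cf. [10]).

**Lemma 6.** *If $X\sim\mathrm{Gamma}(r)$ and $\lambda>0$, then*

$$
\mathbf P\big(X>r(1+f(\lambda/r))\big)\le e^{-\lambda},\qquad
\mathbf P\big(X<re^{-f(\lambda/r)}\big)\le e^{-\lambda}.
$$

The following lemma controls all nodes off the path from $v$ to $o$ at once. Put $K=3\kappa q^2e^{2\kappa}$.

**Lemma 7.** *For every integer $J\ge1$ there is an event $\mathcal E$, determined by the delays off the path from $v$ to $o$, with $\mathbf P(\mathcal E^c)\le9Je^{-\kappa}$ and the following property. On $\mathcal E$, the descent succeeds provided that each $j\in\{1,\dots,h\}$ satisfies one of these two conditions:*

*(a) $\theta_v^-(\lambda(z_j,v))>Kj\,\theta_j$;*

*(b) $j\le J$, and for some $0\le i'<i\le j$,*

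$$
\theta^-_{z_{i'}}(\lambda(z_j,z_{i'}))>\max\{\theta^+_{z_i}(\lambda(z_j,z_i)),\ \theta_j\}.
$$

### C. Proof of Theorem 2: Arbitrary Trees

(1) *A bound with explicit dependence on $\delta$*

*Proof of Theorem 2-i.* Take $J=1$ and $e^\kappa=21\delta$. For $x\ge2$ we have $f(x)\le2x$ and $1+f(x)\le3x$. Since $r_v\ge1$, Lemma 6 shows that $A_v\ge r_ve^{-2\kappa}$ except with probability $e^{-\kappa}$. In that case, by (3),

$$
\theta^-_v(\lambda(z_j,v))\ge\frac{e^{-2\kappa}}{3(\kappa+jL)}\ge\frac{e^{-2\kappa}}{6\kappa jL}.
$$

By (3) and Markov's inequality,

$$
\mathbf P\big(\theta_j/\theta_1>e^\kappa/j^2\text{ for some }j\ge1\big)\le e^{-\kappa}\sum_{j\ge2}j^22^{-(j-1)}=11e^{-\kappa}.
$$

Suppose that $\mathcal E$ holds and neither exceptional event occurs. This has probability at least $1-21e^{-\kappa}=1-1/\delta$, and it is independent of $\xi_1$. If in addition

$$
e^{\alpha\xi_1}>6\kappa Ke^{3\kappa}L,
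$$

then $Kj\theta_j\le Ke^\kappa\theta_1/j<e^{-2\kappa}/(6\kappa jL)$, so condition (a) holds for every $j$. The descent therefore succeeds with probability at least

$$
(1-1/\delta)\big(18\kappa^2q^2e^{5\kappa}L\big)^{-a}.
$$

Now use $1-1/\delta\ge e^{-a}$, $\kappa^2\le e^\kappa$ and $q\le\delta$. By (4), the claim holds with $C=18e\cdot21^6$. ∎

(2) *The sharp constant*

*Proof of Theorem 2-ii.* As $\delta\to\infty$, both $(C\delta^8)^{-a}$ and $c_\delta$ tend to one. Also $(\ln D/\ln 2D)^a\to1$ as $D\to\infty$, uniformly in $\delta$. Thus, for any prescribed relative error, part i) covers all but finitely many $\delta$ once $D$ is large. It remains to treat a fixed $\delta$.

Fix $\gamma>1$ and an integer $\kappa\ge2$, and put $J=\kappa^2$. Define

$$
\varepsilon_\kappa=9\kappa^2e^{-\kappa}+8K\sum_{j>J}j^22^{-j}.
$$

This tends to zero as $\kappa\to\infty$, and we take $\kappa$ so large that $\varepsilon_\kappa<1/10$. In what follows $D\to\infty$ with $\delta,\gamma,\kappa$ fixed. All $o(1)$ terms and all thresholds for "large $D$" are uniform in $G$, $S$ and $v$.

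Call a node $w$ a *hub* if $N_w\ge L^2$, and put $\Lambda=\kappa+JL$. We supplement $\mathcal E$ with three events.

*First event: the hubs among $z_1,\dots,z_J$ are timed accurately.* Require $\gamma^{-1/2}\le U_i/r'_{z_i}\le\gamma^{1/2}$ for each hub $z_i$ with $1\le i\le\min\{J,h\}$. By Chebyshev's inequality this has probability $1-o(1)$. Uniformly over hubs $w$, we have $r'_w/r_w\to1$ and $(\Lambda+\ln N_w)/r'_w\to0$. For large $D$, (1) and (5) then give, for each such $i$,

$$
\theta^-_{z_i}(\Lambda)\ge\theta_i/\gamma,\qquad\theta^+_{z_i}(\Lambda)\le\gamma\theta_i. \tag{6}
$$

*Second event: the lower bound at the source is not too small.* Require

$$
\theta_v^-(\lambda)=\frac{A_v}{r_v+\sqrt{2r_v\lambda}+\lambda}\ge\frac{W}{\gamma\lambda}\qquad\text{for all }\lambda\ge\sqrt L. \tag{7}
$$

If $r_v\le L^{1/4}$, this always holds for large $D$, because $A_v\ge W$ and the denominator is at most $\gamma\lambda$. If $r_v>L^{1/4}$, then with probability $1-o(1)$ we have $A_v\ge r_v/2$ and $W\le L^{1/4}/8$. The denominator is at most $4\max\{r_v,\lambda\}$, so

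$$
\theta_v^-(\lambda)\ge\frac{\min\{r_v,\lambda\}}{8\lambda}\ge\frac W\lambda .
$$

Hence (7) has probability $1-o(1)$. For large $D$ we have $\kappa+jL\le2jL$, and (7) implies

$$
\theta_v^-(\lambda(z_j,v))\ge\frac{W}{2\gamma jL}\qquad(1\le j\le h). \tag{8}
$$

*Third event: distant ancestors are infected late.* Require

$$
\theta_2\ge2Kj^2\theta_j\qquad\text{for all }j>J. \tag{9}
$$

By (3) and Markov's inequality, this fails with probability at most $8K\sum_{j>J}j^22^{-j}$.

Let $\mathcal E'$ be the intersection of $\mathcal E$ with these three events. Then $\mathbf P(\mathcal E'^c)\le\varepsilon_\kappa+o(1)$, and the pair $(W,\mathbf 1_{\mathcal E'})$ is independent of $(\xi_1,\xi_2)$. If $v=o$, the descent succeeds on $\mathcal E$, which has probability at least $9/10$. Otherwise there are two cases.

*Case 1: $z_1$ is a hub.* Suppose that $\mathcal E'$ holds and that

$$
W>\gamma^3L\,\theta_1,\qquad\theta_1>\gamma^2\theta_2. \tag{10}
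$$

We verify the hypothesis of Lemma 7 for each $j\le h$. Recall that $\lambda(z_j,z_i)\le\Lambda$ when $i\le j\le J$.

- Suppose $j\le J$ and none of $z_2,\dots,z_j$ is a hub. Then $\lambda(z_j,v)\le\kappa+L+J\ln(2L^2)\le\gamma L$ for large $D$. By (7), (10) and (6),
$$
\theta^-_v(\lambda(z_j,v))\ge\frac W{\gamma^2L}>\gamma\theta_1\ge\max\{\theta^+_{z_1}(\Lambda),\theta_j\}.
$$
So (b) holds with $(i',i)=(0,1)$.

- Suppose $j\le J$ and $z_i$ is a hub for some $2\le i\le j$. By (6) and (10),
$$
\theta^-_{z_1}(\Lambda)\ge\theta_1/\gamma>\gamma\theta_2\ge\gamma\theta_i\ge\max\{\theta^+_{z_i}(\Lambda),\theta_j\}.
$$
So (b) holds with $i'=1$.

- Suppose $j>J$. By (8), (10) and (9), $\theta_v^-(\lambda(z_j,v))>\theta_2/(2j)\ge Kj\theta_j$. So (a) holds.

The descent thus succeeds. For $y>0$ we have $\mathbf P(e^{-\alpha\xi_i}<y)=\min\{1,y^a\}$. Integrating over $\xi_1$ and $\xi_2$ shows that the success probability is at least

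$$
\gamma^{-2a}\,\mathbf E\Big[\mathbf 1_{\mathcal E'}\min\Big\{1,\Big(\frac W{\gamma^3L}\Big)^a\Big\}\Big]
\ \ge\ \gamma^{-5a}L^{-a}\big(c_\delta-3\sqrt{\varepsilon_\kappa}-o(1)\big). \tag{11}
$$

The last step uses $\mathbf E\min\{\gamma^3L,W\}^a\to c_\delta$, the Cauchy–Schwarz inequality, and $\mathbf EW^{2a}\le1+\mathbf EW^2\le7$.

*Case 2: $z_1$ is not a hub.* Put $b=2\gamma KJ^2$. Suppose that $\mathcal E'$ holds and that

$$
W\ge1,\qquad\theta_1<\frac1{\gamma K\sqrt L},\qquad\theta_2<\frac1{bL}. \tag{12}
$$

For large $D$ we have $\lambda(z_1,v)\le\kappa+\ln(2L^2)\le\sqrt L$. So (7) and (12) give (a) for $j=1$. For $j\ge2$, (8) and (12) give

$$
\theta_v^-(\lambda(z_j,v))>KJ^2\theta_2/j\ge Kj\theta_j .
$$

The last inequality is immediate if $j\le J$ and follows from (9) if $j>J$. The descent again succeeds.

Let $x_1=a\ln(\gamma K\sqrt L)$ and $x_2=a\ln(bL)$, so that $0<x_1<x_2$. The last two conditions in (12) have probability

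$$
\mathbf P(\xi_1>x_1,\ \xi_1+\xi_2>x_2)=(1+x_2-x_1)e^{-x_2}\ge\frac a2\,(bL)^{-a}\ln L .
$$

Since $W$ stochastically dominates a unit exponential, $\mathbf P(\mathcal E'\cap\{W\ge1\})\ge e^{-1}-\varepsilon_\kappa-o(1)\ge1/4$. The success probability is therefore at least a positive constant times $L^{-a}\ln L$. For large $D$ this exceeds the right side of (11).

The lower bound in (11) thus holds for every source. Apply (4), let $D\to\infty$, and then let $\gamma\downarrow1$ and $\kappa\to\infty$. Since $L/\ln D\to1$, the claim follows. ∎

### D. Proof of Theorem 3: The Hub Tree

(1) *The limiting detection probability*

*Proof of Theorem 3-i and 3-ii.* We first show that, among $s_1,\dots,s_m$, the likelihood is maximized by a suspect whose branch has the most infected nodes. This is clear if the snapshot misses $s_0$, since it then lies in one branch.

Otherwise, let the snapshot $g$ have $x_j$ nodes in the branch of $s_j$, so that $\sum_jx_j=n-1$. Let $e_j$ count the orderings of those $x_j$ nodes in which each node follows its ancestors within the branch rooted at $s_j$.

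A connected set of $N$ nodes has $\alpha N+2$ boundary edges if it misses $s_0$, and $\alpha(N-1)+m$ if it contains $s_0$. The probability of an infection order is therefore a number $\omega_\ell>0$ that depends on the order only through the number $\ell$ of nodes preceding $s_0$.

An order starting at $s_i$ is specified by an ordering of each branch, a value $1\le\ell\le x_i$, and an interleaving of the remaining $n-1-\ell$ nodes. Hence

$$
\mathbf P(G_n=g\mid s_i)=\Big(\prod_{j=1}^m\frac{e_j}{x_j!}\Big)\sum_{\ell=1}^{x_i}\omega_\ell\,(n-1-\ell)!\,\frac{x_i!}{(x_i-\ell)!}.
$$

The first factor does not depend on $i$, and the sum increases strictly with $x_i$. This proves the assertion.

By symmetry, let $s_1$ be the source, and let $\xi$ be the delay on $s_1s_0$. Apply Lemma 5 with the tree rooted at $s_0$, so that each branch is a core. The branch sizes at time $t$, multiplied by $e^{-\alpha t}$, converge to

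$$
W,\ e^{-\alpha\xi}V_2,\ \dots,\ e^{-\alpha\xi}V_m .
$$

Here $\xi$, $W\sim\mathrm{Gamma}(1+a)$ and the $V_i\sim\mathrm{Gamma}(a)$ are independent. Ties have probability zero, so

$$
\lim_n\mathbf{P_c}(n)=\mathbf P(e^{-\alpha\xi}<W/M)=p(\delta,m).
$$

This is part i). Adding $s_0$ as a suspect increases $\sum_g\max_s\mathbf P(G_n=g\mid s)$ by at most one. The new limit is thus at most $(1+mp(\delta,m))/(m+1)$, which proves part ii). ∎

(2) *Asymptotics in $m$*

*Proof of Theorem 3-iii.* The lower bound is Theorem 2-ii with $D=m$. If $\delta\ge\ln m$, then $c_\delta(\ln m)^{-a}\to1$ uniformly, and the upper bound is trivial.

Suppose $\delta<\ln m$, so that $a>1/\ln m$. For $V\sim\mathrm{Gamma}(a)$ and $x\ge1$, integrate the density over $[x,x+1]$ and use $\Gamma(a)\le1/a$. This gives

$$
\mathbf P(V>x)\ge\frac{a\,e^{-x-1}}{x+1}.
$$

Take $x=\ln m-4\ln\ln m$. For large $m$ the right side is at least $(\ln m)^2/(em)$, so $\mathbf P(M\le x)\le1/m$. Consequently

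$$
p(\delta,m)+\frac1{m+1}\le c_\delta x^{-a}+\frac2m=(1+o(1))\,c_\delta(\ln m)^{-a}.
$$

The error is uniform because $a\le1$ and $c_\delta\ge1/2$. ∎

### E. Proof of Corollary 4

The lower bounds are Theorem 2-ii with $D=\Delta$ and $D=k$. The upper bounds are Theorem 3-iii for the connected suspect set, with $m=\Delta$ and $m=k-1$. When $\delta\ge k$, the trivial bound $\Psi\le1$ suffices.

For the last assertion, write

$$
\Phi=(1+o(1))\,c_\delta\exp\big(-\ln\ln\Delta/(\delta-2)\big).
$$

The criterion for $\Phi\to0$ follows from $1/2\le c_\delta\le2$. Each of the conditions $\Phi\to1$ and $(\ln\ln\Delta)/\delta\to0$ forces $\delta\to\infty$, and hence $c_\delta\to1$. The two are then equivalent. ∎

## IV. A Numerical Example

Take $\delta=3$ and $m=100$. Then $M$ is the maximum of $99$ unit exponentials, so

$$
\mu=\mathbf EM=\sum_{i=1}^{99}\frac1i>5.17,\qquad \operatorname{Var}M<\frac{\pi^2}6 .
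$$

Since $\mathbf EW=2$, Jensen's inequality gives $p(3,100)\le\mathbf E\min\{1,2/M\}$. Consider

$$
Q(y)=\frac2\mu-\frac{2(y-\mu)}{\mu^2}+\frac{(y-\mu)^2}{\mu^2}
=\frac2y+\frac{(y-\mu)^2}{\mu^2}\Big(1-\frac2y\Big).
$$

We have $Q(y)\ge2/y$ for $y\ge2$. On $(0,2]$ the function $Q$ decreases to $Q(2)=1$. Hence

$$
p(3,100)\le\mathbf EQ(M)\le\frac2\mu+\frac{\pi^2}{6\mu^2}<0.449 .
$$

By Theorem 3-ii, the $101$ connected suspects in this tree have $\lim_n\mathbf{P_c}(n)<0.46$. On the $3$-regular tree, any $101$ equally likely suspects give more than $1/2$ [1, Theorem 5].

## V. Conclusion

For the SI model with exponential delays on known trees of minimum degree at least three, we have found the worst-case MAP detection probability up to a factor $1+o(1)$, as the maximum degree or the number of suspects grows. The constant guarantee of [1] becomes a negative power of a logarithm, and a single hub is asymptotically the best hiding place.

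Our results do not give the exact worst case for small degrees. In particular, we have not determined the least $\Delta$ for which the bound $1/2$ fails with equally likely suspects.

## Appendix

### A. Proof of Lemma 5

Let $n_c(t)$ count the nodes of $B_c$ whose total delay from $c$ is at most $t$. A connected set of $N$ nodes of $B_c$ containing $c$ has $\alpha(N+a)$ boundary edges in $B_c$. So $n_c(t)+a$ is a linear birth process of rate $\alpha$ started at $1+a$.

It follows that $e^{-\alpha t}(n_c(t)+a)$ is a nonnegative martingale, and that $n_c(t)-1$ is negative binomial with parameters $1+a$ and $e^{-\alpha t}$. Hence $e^{-\alpha t}n_c(t)$ converges almost surely to a variable $W_c\sim\mathrm{Gamma}(1+a)$; see [9].

If $c\notin\{z_0,\dots,z_h\}$, the rumor reaches $B_c$ through the edge from the parent $w$ of $c$. Call the delay on that edge $\tau$. Then $Y_c=\theta_wV_c$ with $V_c=e^{-\alpha\tau}W_c$. The factor $e^{-\alpha\tau}$ is $\mathrm{Beta}(a,1)$ and independent of $W_c$, so $V_c\sim\mathrm{Gamma}(a)$.

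If $c\in\{z_0,\dots,z_h\}$, then $B_c$ is the disjoint union of a subset of this path and finitely many cores rooted off the path. The limit exists in this case too. ∎

### B. Proof of Lemma 6

Chernoff's bound gives $\exp(-r(y-1-\ln y))$ as an upper bound for $\mathbf P(X>ry)$ when $y\ge1$, and for $\mathbf P(X<ry)$ when $y\le1$. Put $u=\sqrt{2\lambda/r}$, so that $f(\lambda/r)=u+u^2/2$. We need $y-1-\ln y\ge u^2/2$.

For $y=1+u+u^2/2$, this follows from $\ln y\le u$. For $y=e^{-u-u^2/2}$, it is equivalent to $y\ge1-u$. That is trivial for $u\ge1$, and follows from $-\ln(1-u)\ge u+u^2/2$ for $u<1$. ∎

### C. Proof of Lemma 7

Let $w\in H\setminus\{z_1,\dots,z_h\}$. By Lemma 5, $A_w/\theta_w\sim\mathrm{Gamma}(r_w)$, and $Z_w/\theta_w$ is the minimum of $N_w$ variables with law $\mathrm{Gamma}(r'_w)$. Both ratios depend only on delays off the path from $v$ to $o$.

For $y\ge1$ we have $y(1+f(x))\ge1+f(yx)$. Lemma 6, with a union bound for the second inequality, therefore gives

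$$
\mathbf P\big(\theta_w^-(\lambda)>y\theta_w\big)\le e^{-y\lambda},\qquad
\mathbf P\big(\theta_w^+(\lambda)<\theta_w\big)\le e^{-\lambda}. \tag{13}
$$

For $1\le j\le h$, let $R_j=H_{z_j}\setminus(H_{z_{j-1}}\cup\{z_j\})$ be the union of the wrong branches at $z_j$. Put

$$
M_j=\max_{w\in R_j}\frac{\theta_w^-(\lambda(z_j,w))}{\theta_w},
$$

with $M_j=0$ if $R_j$ is empty. By (13), (2) and $\lambda(z_j,w)\ge\kappa$, we have $\mathbf P(M_j>y)\le2e^{-\kappa y}$ for $y\ge1$.

Define $\mathcal E$ by the following three requirements.

1. $\theta_w^-(\lambda(v,w))\le\theta_w\le\theta_w^+(\lambda(v,w))$ for all $w\in H_v$. By (13) and (2), this fails with probability at most $4e^{-\kappa}$.

2. $U_j\le3\kappa j\,r'_{z_j}$ for all $1\le j\le h$. Since $1+f(\kappa j/r'_{z_j})\le3\kappa j$, Lemma 6 bounds the failure probability by $\sum_{j\ge1}e^{-\kappa j}\le2e^{-\kappa}$.

3. $M_j\le\max\{1,j/J\}$ for all $1\le j\le h$. This fails with probability at most
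$$
2Je^{-\kappa}+2\sum_{j>J}e^{-\kappa j/J}\le2Je^{-\kappa}(1+1/\kappa)\le3Je^{-\kappa}.
$$

Thus $\mathbf P(\mathcal E^c)\le9Je^{-\kappa}$, and $\mathcal E$ depends only on delays off the path. Assume from now on that $\mathcal E$ holds.

*Stopping at $v$.* If $u,w\in H_v$ and $u$ is an ancestor of $w$, then $\theta_w<\theta_u$. Requirement 1 gives

$$
\theta_w^-(\lambda(v,w))\le\theta_w<\theta_u\le\theta_u^+(\lambda(v,u)),
$$

as needed.

*Moving from $z_j$ to $z_{j-1}$.* Every $w\in R_j$ has $\theta_w<\theta_j$. By requirement 3,

$$
\theta_w^-(\lambda(z_j,w))\le\max\{1,j/J\}\,\theta_j\qquad(w\in R_j). \tag{14}
$$

The function $(\ln N)/(N-1)$ is decreasing and $N_{z_j}\ge q$, so $(\ln N_{z_j})/r'_{z_j}\le\ln q$. By (1), (5) and requirement 2,

$$
\theta^+_{z_j}(\kappa)\le3\kappa j\,\theta_j\,e^{f(\kappa+\ln q)}\le3\kappa j\,\theta_j\,(qe^\kappa)^2=Kj\,\theta_j. \tag{15}
$$

Under (a), the pair $(z_j,v)$ is an inversion at $z_j$ by (15), since $\lambda(z_j,z_j)=\kappa$. By (14), the node $v\in H_{z_{j-1}}$ has a strictly larger value than every node of $R_j$.

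Under (b), the pair $(z_i,z_{i'})$ is an inversion at $z_j$. Since $j\le J$, (14) shows that $z_{i'}\in H_{z_{j-1}}$ has a strictly larger value than every node of $R_j$.

In both cases the descent moves to $z_{j-1}$ because of strict inequalities. ∎
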